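# The Leading Constant of Regret for Many Lipschitz Contextual Experts: Uniform Arrivals Are Worst Only in Dimension at Most Three

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the contextual experts problem of Tekin and van der Schaar, a learner chooses among $n_c$ classifiers whose accuracies are Hölder functions of a $D$-dimensional context, and it sees only the labels that it buys. We study the leading constant of the minimax regret over $T$ slots with a budget of $n\le T$ labels, as $n_c$ and $n/\log n_c$ tend to infinity. Suppose that the accuracies are $L$-Lipschitz, that $L$ is known, and that contexts may depend on the past. For $D\le3$ we prove that the minimax regret is asymptotic to**
$$T\left(\frac{(D+1)(D+2)L^D\log n_c}{4V_D\,n}\right)^{1/(D+2)},$$
**where $V_D$ is the volume of the unit ball. For every $D\ge4$ the true constant is strictly larger. When all labels are available, the formula is exact for uniformly distributed contexts in every dimension, so these are asymptotically least favorable if and only if $D\le3$. When labels have a fixed price instead, we bound the minimax regret within a factor that is below two for Lipschitz accuracies with $D\le3$ and tends to one as $D$ grows.**

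***Index Terms*— Stream mining, active learning, contextual experts, minimax regret, exact constants, positive definite functions.**

## I. Introduction

A stream mining system often has many pretrained classifiers, each reliable in some contexts only. Tekin and van der Schaar [1] asked how to learn which one to follow when labels are expensive. For $\alpha$-Hölder accuracies and label price $c$, their partition algorithms have regret $\tilde O(c^{1/3}T^{(2\alpha+D)/(3\alpha+D)})$. They also propose a version with a label budget [1, Remark 3], and they treat uniformly distributed contexts as the worst case [1, Corollary 1]. They give no lower bound.

We ask how far these guarantees can be improved, down to the leading constant. At this precision the geometry of the arrivals matters. Spreading the contexts out leaves the learner few labels near any one point. Gathering them into separated clusters makes the labels of one cluster useless for the next. For Lipschitz accuracies, clustering starts to win in dimension four.

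The following results hold for known $L$ and $\alpha\in(0,1]$, as the number of classifiers tends to infinity. It may do so arbitrarily slowly, provided that its logarithm is negligible compared with the number of labels.

- With a budget and arbitrary arrivals, we find the exact leading constant when $D=1$, and when $\alpha=1$ and $D\le3$. In all other cases we find it within a factor $1+\alpha/(\alpha+D)$, in terms of an energy minimization problem.
- With all labels available and uniform arrivals, we find the exact constant for every $\alpha$ and $D$.
- Uniform arrivals are not the worst case when $D\ge5$, or when $\alpha=1$ and $D=4$.
- With a fixed price and i.i.d. arrivals, as in [1], the minimax regret has order $(c\log n_c)^{\alpha/(3\alpha+D)}T^{(2\alpha+D)/(3\alpha+D)}$. The ratio of our upper and lower constants tends to one as $D/\alpha\to\infty$.

Section II reviews earlier work and Section III states the problem. Section IV gives an algorithm and its regret bounds, and Section V gives the lower bounds. Section VI evaluates the constants, Section VII lists what remains open, and Section VIII concludes.

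## II. Related Work

### A. Related Work on Experts and Costly Labels

Without contexts and with all labels, the minimax regret is asymptotic to $\sqrt{(T/2)\log n_c}$ [2]. The formula in the abstract reduces to this for $D=0$ and $n=T$. Label efficient prediction [3] and paid observations [4] have matching bounds up to constant factors. Cai and Kandasamy [5] prove bounds that match up to logarithms for estimating finitely many means from a stream with priced labels. Linear contextual bandits with paid observations are treated in [6], and Lipschitz contextual bandits in [7]. These contextual results concern orders of growth. We know of no earlier exact constant for the problem of [1].

### B. Related Work on Exact Constants

Korostelev [8], Donoho [9] and Bertin [10] found exact constants for estimating a Hölder function in the supremum norm. The cone $(1-\|v\|^\alpha)_+$ and the role of its $L^2$ norm come from that theory. Here the maximum over classifiers plays the part of the maximum over locations. Our loss, however, is averaged over the arrivals, which an adversary may choose online.

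### C. Related Work on the Tools

Our algorithm lets partial hypotheses bet against a common forecast. Appel and Kosoy [11] use markets of this kind for decision making with partial models. We set the forecast so that the bettors' total gain is exactly the learner's reward in excess of the forecast, which preserves the leading constant. The information bound in Lemma 8 adapts the strong converse for channels with feedback [12].

Askey [13] proved that $(1-\|v\|)_+^2$ is positive definite for $D\le3$, and Gneiting [14] represents such functions as mixtures of volumes of intersections of equal balls. Lemma 6 supplies the extension to unequal radii that we need. Bounding energies by positive definite minorants is standard [15], and negative Fourier modes are a known criterion for the clustering of soft particles [16].

## III. Problem Formulation

### A. System Model

Let $\mathcal X=[0,1]^D$ and $\mathcal F=\{1,\dots,n_c\}$. In slot $t\le T$ a context $x_t\in\mathcal X$ arrives. Given $x_t$ and the past, an image, the classifier outputs $\hat y_{f,t}\in\{\pm1\}$ and a label $y_t\in\{\pm1\}$ are drawn from an unknown law that depends only on $x_t$. The learner sees everything except $y_t$ and follows one classifier, which gives its prediction $\hat y_t$. It then buys the label ($Q_t=1$) or does not ($Q_t=0$).

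Put $C_{f,t}=\mathbf 1(\hat y_{f,t}=y_t)$. The accuracy $\pi_f(x)$ is the mean of $C_{f,t}$ when $x_t=x$.

*Assumption 1:* For known $L>0$ and $\alpha\in(0,1]$, every $f$ satisfies $|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|^\alpha$.

An exponent above one would force constant accuracies. We extend each $\pi_f$ to $\mathbb R^D$ by projecting onto $\mathcal X$, which preserves the assumption.

### B. The Benchmark and the Regret

Let $\pi^*=\max_f\pi_f$. The regret is
$$R=\mathrm E\sum_{t=1}^T\big(\pi^*(x_t)-\mathbf 1(\hat y_t=y_t)\big).$$
For randomized learners that buy at most $n$ labels, let $R_{\rm u}\le R_{\rm iid}\le R_{\rm arb}$ be the minimax regrets under three kinds of arrivals:

- i.i.d. uniform contexts;
- i.i.d. contexts from any distribution;
- arbitrary contexts, which may depend on the past, including past purchases.

The worst instance may depend on $T$, $n$ and $n_c$. Priced labels are treated in Section V-B.

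Limits are taken with $\alpha,D,L$ fixed, $n_c\to\infty$, $n/\log n_c\to\infty$ and $T\ge n$. Define
$$\ell=\log n_c,\qquad \gamma=\frac{\alpha}{2\alpha+D},\qquad \epsilon=L^{1-2\gamma}\Big(\frac{\ell}{2n}\Big)^{\gamma},\qquad h=(\epsilon/L)^{1/\alpha}.$$
Then $\epsilon,h\to0$, $n\epsilon\to\infty$ and
$$2n\epsilon^2h^D=\ell.\tag{1}$$

### C. Three Geometric Constants

Let $\kappa(v)=(1-\|v\|^\alpha)_+^2$. The *energy* of a probability measure $\nu$ is $\iint\kappa(v-v')\,d\nu\,d\nu$. Let $I(A)$ be its infimum over measures on $[0,A]^D$. By continuity, finitely supported measures suffice. Let $N(A)$ be the largest number of points in that cube with mutual distances at least one. Set
$$I_{\rm u}=\int\kappa=\frac{2\alpha^2V_D}{(D+\alpha)(D+2\alpha)},\qquad I_*=\lim_{A\to\infty}A^DI(A),\qquad I_{\rm p}=\lim_{A\to\infty}\frac{A^D}{N(A)}.$$
The last is the volume per ball in a densest packing of balls of diameter one.

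*Lemma 1:* (i) The limit $I_*$ exists and $0<I_*\le I_{\rm u}$. (ii) $(2\gamma/e)^2I_{\rm p}\le I_*\le I_{\rm p}$. (iii) If $D\ge5$, or if $D=4$ and $\alpha=1$, then $I_*<I_{\rm u}$.

*Proof:* (i) Cut $[0,A']^D$ into $\lceil A'/A\rceil^D$ cubes of side at most $A$, and drop the interactions between different cubes. Cauchy–Schwarz gives $I(A')\ge I(A)/\lceil A'/A\rceil^D$. So the limit exists and equals $\sup_AA^DI(A)>0$. The uniform measure gives $I_*\le I_{\rm u}$.

(ii) The uniform measure on a packing gives $I(A)\le1/N(A)$. For the other direction we use the Motzkin–Straus theorem [17]: two i.i.d. vertices of a finite graph are equal or adjacent with probability at least the reciprocal of its independence number. Joining points at distance below $\tau<1$ gives $I(A)\ge(1-\tau^\alpha)^2/N(A/\tau)$. Take $\tau^\alpha=1-2\gamma$, for which $\tau^D\ge e^{-2}$.

(iii) Suppose that the Fourier transform satisfies $\hat\kappa(\xi)<0$ for some $\xi$. For the density proportional to $1+\cos\langle\xi,v\rangle$ on $[0,A]^D$, the energy times $A^D$ tends to $I_{\rm u}+\hat\kappa(\xi)/2<I_{\rm u}$. It therefore suffices to show that $\kappa$ is not positive definite.

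The profile of a continuous radial positive definite function on $\mathbb R^D$ is $\lfloor(D-1)/2\rfloor$ times differentiable on $(0,\infty)$ [18]. Our profile is not twice differentiable at $1$, which settles $D\ge5$.

Now let $D=4$, $\alpha=1$ and $\omega=\|\xi\|$. Three integrations by parts with the Bessel identity $(s^kJ_k)'=s^kJ_{k-1}$ give
$$\hat\kappa(\xi)=\frac{4\pi^2}{\omega}\int_0^1(1-s)^2s^2J_1(\omega s)\,ds=\frac{8\pi^2}{\omega^5}\Big(\omega J_4(\omega)+3\int_0^\omega J_4\Big).$$
The last integral is bounded, while $\omega J_4(\omega)$ oscillates with amplitude of order $\sqrt\omega$. Hence $\hat\kappa$ takes negative values. ∎

## IV. Cone-Betting Contextual Experts

Our algorithm, *Cone-Betting Contextual Experts* (CBCE), maintains a population of bettors. Bettor $(f,z,a)$ claims that $\pi_f(x)\ge a-L\|x-z\|^\alpha$ for all $x$. It bets on $f$ whenever this claim exceeds a forecast $g_t$ of the learner's own accuracy.

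The parameters are $\delta\in(0,1/2)$ and a large number $A$. Cut $\mathcal X$ into $\lceil1/(Ah)\rceil^D$ equal cubes, called blocks. For a block $p$, let $p^+$ be the concentric cube of side $(A+2\sqrt A)h$. Let $Z_p$ be a $\delta^{1/\alpha}h$-net of $p^+$ whose size is bounded in terms of $A,\delta,\alpha,D$.

> **CBCE in slot $t$, with $x_t\in p$.**
>
> *Purchases.* Buy the label independently with probability $q=(1-\delta)n/T$, while the budget lasts.
>
> *Warm-up.* Until $k_0=\lceil\epsilon^{-2}\rceil$ labels have been bought in $p$, follow a classifier with the best empirical accuracy on these labels. When label $k_0$ arrives, call that best accuracy $\hat\pi_p$. Create a bettor $i=(f,z,a)$ for all $f\in\mathcal F$, $z\in Z_p$ and $a\in\delta\epsilon\mathbb Z\cap[0,1)$. Give it wealth $W_i\propto e^{-|a-\hat\pi_p|/\epsilon}$, with total $1/\epsilon$.
>
> *Betting.* In later slots, put $a_i=a-L\|x_t-z\|^\alpha$. Let $g_t$ be the least solution in $(0,1)$ of $\sum_iW_i(a_i-g)_+=g(1-g)$. Follow the classifier of bettor $i$ with probability $P_t(i)=W_i(a_i-g_t)_+/(g_t(1-g_t))$. If the label is bought, add $P_t(i)(C_{f,t}-g_t)$ to the wealth of every bettor $i=(f,z,a)$ of $p$.

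For small $\epsilon$ we have $0<\max_ia_i<1$, so $g_t$ exists by the intermediate value theorem. When $a_i>g_t$, the update multiplies $W_i$ by $a_i/g_t$ if $f$ is correct, and by $(1-a_i)/(1-g_t)$ otherwise. Wealth therefore stays positive.

### A. Regret Bound for CBCE

By Chebyshev's inequality, the purchase coins ask for more than $n$ labels with probability at most $1/(\delta^2n)=o(\epsilon)$. We may thus analyze CBCE without the cap, at a cost of $o(T\epsilon)$. Implied constants may depend on $A$ and $\delta$, but not on the instance. By (1),
$$\frac1{q\epsilon}=\frac{2\epsilon Th^D}{(1-\delta)\ell}.\tag{2}$$

*Lemma 2:* The warm-up slots contribute $o(T\epsilon)$ to the regret. Moreover, $\sup_{z\in p^+}|\hat\pi_p-\pi^*(z)|$ has mean $O(\epsilon\sqrt\ell)$, where it is taken to be zero if the warm-up of $p$ never ends.

*Proof:* Sum $C_{f,t}-\pi_f(x_t)$ over the first $j$ purchases in $p$, counting purchases that never occur as zero. Let $M_j$ be the largest absolute value of this sum over $f$, divided by $j$. Hoeffding's lemma for martingales gives $\mathrm EM_j\le\sqrt{\log(2n_c)/(2j)}$. Accuracies vary by $O(\epsilon)$ on $p^+$, so the choice $j=k_0$ proves the second claim.

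With $j\ge1$ labels, a warm-up slot has conditional regret at most $2M_j+O(\epsilon)$. The next purchase takes at most $1/q$ visits to $p$ in conditional expectation. Summing over $j<k_0$ gives $O(\sqrt\ell/(q\epsilon))$ per block. By (2), the total is $O(T\epsilon/\sqrt\ell)$. ∎

Let $\mathcal T_p$ be the set of betting slots of $p$. Put $v_t=x_t/h$ and
$$Y_t(z)=\frac{\pi^*(z)-g_t}{\epsilon}-3\delta,\qquad \Delta_t=Y_t(x_t),\qquad \mathcal E_p=\sup_{z\in p^+}\sum_{t\in\mathcal T_p}\big(Y_t(z)-\|v_t-z/h\|^\alpha\big)_+^2 .$$
The next lemma reduces the analysis to geometry. If $\mathcal E_p$ is large, some bettor with a true claim becomes rich, and its wealth is reward that the learner has collected.

*Lemma 3:* For every fixed $\lambda>0$,
$$\frac R\epsilon\le\sum_p\mathrm E\Big[\sum_{t\in\mathcal T_p}\Delta_t-\lambda A^D\mathcal E_p\Big]+\Big(\frac{\lambda}{(1-\delta)^3}+3\delta+o(1)\Big)T.$$

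*Proof:* Let $W_p$ be the final total wealth in $p$, with $W_p=1/\epsilon$ if betting never starts. Put $w_p=\epsilon\,\mathrm EW_p$. Let $\bar\pi_t$ be the learner's accuracy given the past and $x_t$. In a betting slot, the total wealth has conditional mean increment $q(\bar\pi_t-g_t)$. Hence
$$\mathrm E\sum_{t\in\mathcal T_p}(g_t-\bar\pi_t)=\frac{1-w_p}{q\epsilon}.\tag{3}$$

For $z\in Z_p$, consider the bettor $(f,z,a_z)$, where $f$ is optimal at $z$ and $a_z$ is the largest grid height not above $\pi^*(z)$. Its claim is true. Let $b_{z,t}=(a_z-L\|x_t-z\|^\alpha-g_t)_+$. Passing from a point of $p^+$ to its nearest net point changes $\pi^*$ and the distance term by at most $\delta\epsilon$ each. Rounding the height costs at most another $\delta\epsilon$. Thus
$$\epsilon^2\mathcal E_p\le\max_{z\in Z_p}\sum_{t\in\mathcal T_p}b_{z,t}^2.\tag{4}$$

Suppose that this bettor's current claim is $a>g=g_t$, and let $\Gamma$ be its wealth multiplier upon a purchase. The mean of $\Gamma^{-\delta}$ decreases in $\pi_f(x_t)$, which is at least $a$. So this mean is at most
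$$H=a^{1-\delta}g^\delta+(1-a)^{1-\delta}(1-g)^\delta.$$
With $s=a^{1-\delta}g^\delta/H$, Pinsker's inequality gives
$$-\log H=(1-\delta)\,\mathrm{kl}(s,a)+\delta\,\mathrm{kl}(s,g)\ge2\delta(1-\delta)(a-g)^2.$$
Also $1-q+qe^{-y}\le e^{-q(1-\delta)y}$ for $0\le y\le2\delta$. Therefore
$$S_z=\Big(\frac{\text{current wealth}}{\text{initial wealth}}\Big)^{-\delta}\exp\Big(2q\delta(1-\delta)^2\sum_t b_{z,t}^2\Big)$$
is a supermartingale starting at one. By Jensen's inequality, $\mathrm E\max_z\log S_z\le\log|Z_p|=O(1)$ at time $T$.

The bettor's final wealth is at most $W_p$. Its initial wealth is at least a positive constant times $e^{-|a_z-\hat\pi_p|/\epsilon}/(\epsilon n_c)$. Take logarithms in the definition of $S_z$, and use (4), Lemma 2 and Jensen's inequality. This gives
$$2q(1-\delta)^2\epsilon^2\,\mathrm E\mathcal E_p\le\ell+O(\sqrt\ell)+\log w_p .$$
By (2),
$$\mathrm E\mathcal E_p\le\frac{Th^D}{(1-\delta)^3}\Big(1+o(1)+\frac{\log w_p}{\ell}\Big).\tag{5}$$

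The conditional regret of a betting slot is $\epsilon(\Delta_t+3\delta)+g_t-\bar\pi_t$. Sum it, divide by $\epsilon$, and add and subtract $\lambda A^D\mathrm E\mathcal E_p$. By (2), (3) and (5), the terms that contain $w_p$ amount to
$$\frac{Th^D}{\ell}\Big(\frac{\lambda A^D\log w_p}{(1-\delta)^3}+\frac{2(1-w_p)}{1-\delta}\Big).$$
The bracket is bounded above over all $w_p>0$. There are $(1+o(1))(Ah)^{-D}$ blocks, so these terms total at most $O(T/\ell)$. The rest of (5) contributes $(\lambda(1-\delta)^{-3}+o(1))T$, and Lemma 2 covers the warm-up. ∎

Call a number $B$ *attainable* for a class of arrivals if there are $u_A\ge0$ and $\lambda_A>0$, independent of $\delta$, such that $u_A+\lambda_A\to B$ as $A\to\infty$ and every block satisfies
$$\mathrm E\sum_{t\in\mathcal T_p}\Delta_t\le u_A\,\mathrm E|\mathcal T_p|+\lambda_AA^D\,\mathrm E\mathcal E_p.\tag{6}$$
Taking $A$ large and $\delta$ small in Lemma 3 then bounds the minimax regret by $(B+o(1))T\epsilon$.

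*Lemma 4:* For uniform arrivals, $I_{\rm u}^{-\gamma}$ is attainable.

*Proof:* Let $u=I_{\rm u}^{-\gamma}$, $b(v)=(u-\|v\|^\alpha)_+$ and $m=\int b$. Then $\int b^2=1$ and $\int b(v)\|v\|^\alpha dv=um-1>0$. Take $\sqrt A\ge u^{1/\alpha}$. Apply $y_+^2\ge2by-b^2$, with $b=b(v_t-z/h)$, to each term of $\mathcal E_p$. Integrating over $z\in p^+$ gives
$$(A+2\sqrt A)^D\mathcal E_p\ge\sum_{t\in\mathcal T_p}\big(2m(\Delta_t+e_t-u)+1\big),$$
where $e_t=(m\epsilon)^{-1}\int b(v)\big(\pi^*(x_t+hv)-\pi^*(x_t)\big)dv$.

Given the past and $x_t\in p$, the context is uniform on $p$. In the mean of $e_t$, pairs of points that both lie in $p$ cancel by antisymmetry. The other pairs have $x_t$ within $u^{1/\alpha}h$ of the boundary of $p$, and their values of $\pi^*$ differ by at most $u\epsilon$. So this mean is at most $C/A$ in absolute value, with $C=C(\alpha,D)$. Thus (6) holds with $u_A=u-1/(2m)+C/A$ and $\lambda_A=(1+2/\sqrt A)^D/(2m)$. ∎

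For arbitrary arrivals, we take the centers $z$ to be the contexts themselves. Since $Y_t(x_{t'})+Y_{t'}(x_t)=\Delta_t+\Delta_{t'}$ and $y\mapsto y_+^2$ is convex, every $\mathcal S\subseteq\mathcal T_p$ satisfies
$$\sum_{t,t'\in\mathcal S}\Big(\frac{\Delta_t+\Delta_{t'}}2-\|v_t-v_{t'}\|^\alpha\Big)_+^2\le|\mathcal S|\,\mathcal E_p.\tag{7}$$

*Lemma 5:* For arbitrary arrivals, $I_*^{-\gamma}/(1-\gamma)$ is attainable.

*Proof:* For $w>0$, apply (7) to $\mathcal S_w=\{t\in\mathcal T_p:\Delta_t>w\}$. After rescaling, this gives $|\mathcal S_w|\le\mathcal E_p/(w^2I(Aw^{-1/\alpha}))$. Let $u=I_*^{-\gamma}$. Since $\sum\Delta_t\le u|\mathcal T_p|+\int_u^\infty|\mathcal S_w|\,dw$, inequality (6) holds with $u_A=u$ and
$$\lambda_A=\int_u^\infty\frac{dw}{w^2A^DI(Aw^{-1/\alpha})}\longrightarrow\frac1{I_*}\int_u^\infty w^{-1/\gamma}dw=\frac{\gamma u}{1-\gamma}.$$
Dominated convergence applies because $I(Aw^{-1/\alpha})\ge I(Au^{-1/\alpha})$. ∎

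For $\alpha=1$, the left side of (7) adds up the squared overlaps of balls with radii $\Delta_t/2$. To remove the factor $1/(1-\gamma)$, we show that in low dimension unequal radii do not help the adversary.

*Lemma 6:* Suppose that $D=1$, or that $\alpha=1$ and $D\le3$. Let $u=I_{\rm u}^{-\gamma}$ and $r_0=u/2$. There are functions $G_{r,s}(d)$, for $r,s>0$, with these properties.

(a) $G_{r,s}(\|v-v'\|)$ is an $L^2$ inner product of nonnegative functions indexed by $(v,r)$ and $(v',s)$.

(b) $G_{r,s}(d)\le(r+s-d^\alpha)_+^2$.

(c) $\phi(r):=\int_{\mathbb R^D}G_{r,r_0}(\|v\|)\,dv\ge1+(r/r_0-1)/(2\gamma)$.

*Proof:* *Case $D=1$.* For $\omega,w>0$, let $l_\omega(w)$ solve $l^\alpha+\omega l^{1-\alpha}/(2\alpha)=w$. When $\alpha=1$, read this as $l_\omega(w)=(w-\omega/2)_+$. The function $l_\omega$ is convex, since for $\alpha<1$ it inverts an increasing concave function.

For $l>0$, we have $l_\omega(w)>l$ exactly when $\omega<2\alpha l^{\alpha-1}(w-l^\alpha)$. Integrating over $l>d$ gives the first identity below. Putting $d=|v|$ and integrating over $v\in\mathbb R$ gives the second:
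$$\int_0^\infty(l_\omega(w)-d)_+\,d\omega=(w-d^\alpha)_+^2,\qquad\int_0^\infty l_\omega(w)^2\,d\omega=(w/u)^{1/\gamma}.$$

Let $\tilde l_\omega\le l_\omega$ be a supporting line at $w=u$. Take two intervals with centers at distance $d$ and lengths $\tilde l_\omega(2r)_+$ and $\tilde l_\omega(2s)_+$. Define $G_{r,s}(d)$ as the length of their intersection, integrated over $\omega$. This gives (a). The intersection has length at most $(\tilde l_\omega(r+s)-d)_+$, which gives (b). Finally,
$$\phi(r)\ge\int\tilde l_\omega(2r)\,l_\omega(u)\,d\omega=1+\frac{2r-u}{2\gamma u}.$$
Here we differentiated the second identity at $u$, which is justified by convexity.

*Case $\alpha=1$, $D\in\{2,3\}$.* Embed $\mathbb R^D$ in $\mathbb R^3$. Let $V(r,s,d)$ be the volume common to two balls in $\mathbb R^3$ with radii $r,s$ and centers at distance $d$. Define
$$G_{r,s}(d)=\frac2\pi\int_0^\infty V(\rho\wedge r,\rho\wedge s,d)\,\frac{d\rho}{\rho^2}.$$
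Property (a) is immediate. For $s\ge r$ and $d>0$, the derivative $\partial_sV$ is the area of a spherical cap, namely $\pi s(r^2-(s-d)^2)_+/d$. Hence $\frac{d}{dr}G_{r,r}(d)=4(2r-d)_+$, so $G_{r,r}(d)=(2r-d)_+^2$. For $s>r$,
$$\partial_sG_{r,s}(d)=\frac{2(r^2-(s-d)^2)_+}{d}\le2(r+s-d)_+,\tag{8}$$
because $r^2-(s-d)^2=(r+s-d)(r-s+d)$ and $r-s+d\le d$. Integrating in $s$ proves (b) for $d>0$, and $d=0$ follows by continuity.

The integral of $G_{r,r}(\|v\|)$ over $\mathbb R^D$ is $(r/r_0)^{D+2}$. This equals $8\pi r^4/3$ for $D=2$ and $64\pi r^5/15$ for $D=3$. The integral of the derivative in (8) is $16\pi r^3/3$ and $32\pi r^3s/3$, respectively. With $\tau=r/r_0$ we obtain:

| | $\phi$ for $\tau\le1$ | $\phi$ for $\tau\ge1$ |
|---|---|---|
| $D=2$ | $2\tau^3-\tau^4$ | $2\tau-1$ |
| $D=3$ | $(5\tau^3-\tau^5)/4$ | $(5\tau^2-1)/4$ |

Each row defines a convex, continuously differentiable function. At $\tau=1$ it has value $1$ and slope $(D+2)/2=1/(2\gamma)$. This proves (c). ∎

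*Lemma 7:* In the cases of Lemma 6, $I_{\rm u}^{-\gamma}$ is attainable for arbitrary arrivals.

*Proof:* Put $r_t=\Delta_t/2$, $k=|\mathcal T_p|$ and $\bar r=A^{\alpha/2}$. Slots with $r_t\le0$ can be dropped.

First consider the slots with $0<r_t\le\bar r$. Let $\Omega$ be the cube concentric with $p/h$ of side $A+2(\bar r+r_0)^{1/\alpha}$. Among the functions of Lemma 6(a), form the sum of those indexed by these $(v_t,r_t)$, and the integral of those indexed by $(v,r_0)$ over $v\in\Omega$. Their inner product is $\sum\phi(r_t)$, because (b) confines the relevant supports to $\Omega$. By (b) and (7), their squared norms are at most $k\mathcal E_p$ and $|\Omega|$. Thus $\sum\phi(r_t)\le\sqrt{|\Omega|k\mathcal E_p}$. Also, (c) says that $\Delta_t\le(1-2\gamma)u+2\gamma u\,\phi(r_t)$.

For the slots with $r_t>\bar r$, cut $p/h$ into $K_A=\lceil\sqrt{DA}\rceil^D$ cells of diameter at most $\sqrt A$. Two such slots in one cell contribute at least $r_tr_{t'}$ to (7). Cauchy–Schwarz over the cells bounds the sum of these radii by $\sqrt{K_Ak\mathcal E_p}$.

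Let $\lambda_A=(\gamma u\sqrt{|\Omega|}+\sqrt{K_A})/A^{D/2}$, which tends to $\gamma u$. The two estimates give
$$\sum_{t\in\mathcal T_p}\Delta_t\le(1-2\gamma)uk+2\lambda_A\sqrt{kA^D\mathcal E_p}\le\big((1-2\gamma)u+\lambda_A\big)k+\lambda_AA^D\mathcal E_p.$$
This is (6), with $u_A+\lambda_A\to u$. ∎

Let $\chi=1$ if $D=1$, or if $\alpha=1$ and $D\le3$. Let $\chi=1/(1-\gamma)$ otherwise.

*Theorem 1:* Under Assumption 1 and the limits of Section III-B,
$$\limsup\frac{R_{\rm u}}{T\epsilon}\le I_{\rm u}^{-\gamma},\qquad\limsup\frac{R_{\rm arb}}{T\epsilon}\le\chi I_*^{-\gamma}.$$
When $\chi=1$, the second bound holds with $I_{\rm u}^{-\gamma}$ on the right.

*Proof:* Combine Lemma 3 with Lemmas 4, 5 and 7, and use $I_*\le I_{\rm u}$. ∎

## V. Lower Bounds

### A. Regret With a Label Budget

We hide one good classifier near each point of a finite set $\mathcal Z\subset\mathcal X$ of *sites*. Fix $u>0$, $\eta\in(0,1)$ and an integer $K$. Put $b_z(x)=(u\epsilon-L\|x-z\|^\alpha)_+$, and suppose that each set $\{b_z>0\}$ meets at most $K-1$ others.

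Color the sites with $K$ colors so that cones of one color are disjoint. Give each color its own group of $\lfloor n_c/K\rfloor$ classifiers. For each site, draw $\theta_z$ independently and uniformly from the group of its color.

The image is a fresh uniform vector $\xi_t\in\{\pm1\}^{n_c}$, classifier $f$ outputs $\xi_{t,f}$, and
$$\mathrm P(y_t=1\mid x_t,\xi_t,\theta)=\frac12+\sum_zb_z(x_t)\,\xi_{t,\theta_z}.\tag{9}$$
The sum is at most $Ku\epsilon$ in absolute value, so (9) is a probability for small $\epsilon$. The accuracies are $\pi_f=\frac12+\sum_{z:\theta_z=f}b_z$. The cones in this sum are disjoint, so it equals their maximum and Assumption 1 holds. Moreover $\pi^*=\frac12+\max_zb_z$.

Let $F_z$ be the event that $2\sum_tQ_tb_z(x_t)^2>(1-\eta)\ell$.

*Lemma 8:* Suppose that the conditional law of $x_t$ depends only on earlier contexts and purchase decisions. Suppose also that it is at most $C\mu$, for a constant $C$ and a nonrandom probability measure $\mu$. Then, uniformly over learners and slots,
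$$\mathrm P(\hat y_t=y_t)-\frac12\le C\sum_z\big(\mathrm P(F_z)+o(1)\big)\int b_z\,d\mu.$$

*Proof:* The left side is $\sum_z\mathrm E[\hat y_tb_z(x_t)\xi_{t,\theta_z}]$. Fix $z$. Let $\psi$ be the posterior of $\theta_z$ given the learner's random seed, its observations before slot $t$, and all the other hidden indices. Given these, $(x_t,\xi_t)$ is independent of $\theta_z$, and the coordinates of $\xi_t$ are independent signs. The term for $z$ is therefore at most
$$\mathrm E\big[b_z(x_t)|\langle\psi,\xi_t\rangle|\big]\le C\,\mathrm E\|\psi\|\int b_z\,d\mu .$$
Let $F\subseteq F_z$ be the event that the threshold defining $F_z$ is passed before slot $t$. Let $\hat\theta$ be a mode of $\psi$. Since $\|\psi\|^2\le\max_f\psi_f$,
$$\mathrm E\|\psi\|\le\mathrm P(F_z)+\mathrm P(\hat\theta=\theta_z,F^c)^{1/2}.$$

Fix the other hidden indices. Let $\mathrm P_f$ be the law of the seed and the earlier observations when $\theta_z=f$. Let $\mathrm P_0$ be their law when the term for $z$ is deleted from (9). Only purchased labels contribute to $\Lambda_f=\log(d\mathrm P_f/d\mathrm P_0)$.

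Whatever the image, the two label probabilities are $\frac12+o(1)$ and differ by $b=b_z(x)$. A purchased label therefore contributes at most $4b$ in absolute value, and its conditional mean under $\mathrm P_f$ is at most $(2+o(1))b^2$. Center these contributions, and stop their sum just before the purchase that passes the threshold. The result is a martingale with variance at most $8\ell$. By Chebyshev's inequality,
$$\mathrm P_f\big(F^c,\ \Lambda_f>(1-\eta/2)\ell\big)=O(1/\ell).$$
Hence $\mathrm P_f(\hat\theta=f,F^c)\le O(1/\ell)+n_c^{1-\eta/2}\,\mathrm P_0(\hat\theta=f)$. The average over the $\lfloor n_c/K\rfloor$ values of $f$ is $o(1)$. ∎

*Theorem 2:* Under the limits of Section III-B, $\liminf R_{\rm arb}/(T\epsilon)\ge I_*^{-\gamma}$. If $n=T$, then also
$$\liminf\frac{R_{\rm iid}}{T\epsilon}\ge I_*^{-\gamma},\qquad\liminf\frac{R_{\rm u}}{T\epsilon}\ge I_{\rm u}^{-\gamma}.$$

*Proof:* Fix $0<u<I_*^{-\gamma}$. Choose $A$, a finite subset of $[0,A]^D$ and $\eta>0$ so that the least energy $I'$ of a measure on this subset satisfies
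$$(1+\eta)u^{1/\gamma}(A+2)^DI'<1-\eta.\tag{10}$$
Let $\nu$ attain $I'$. First-order optimality gives $\int\kappa(v-v')\,d\nu(v')=I'$ at every $v$ in its support.

Put $h'=u^{1/\alpha}h$. Place $M=\lfloor1/((A+2)h')\rfloor^D$ copies of $\nu$, scaled by $h'$, in $\mathcal X$ at mutual distance at least $2h'$. Let $\mu$ be their average and $\mathcal Z$ its support. The overlap number $K$ is bounded. By (1), every site satisfies
$$2n\int b_z^2\,d\mu=\frac{2nu^2\epsilon^2I'}{M}=(1+o(1))\,u^{1/\gamma}(A+2)^DI'\,\ell.\tag{11}$$

Close a site $z$ once $\lceil(1+\eta)n\mu(z)\rceil$ labels have been bought there. Draw each context from $\mu$ conditioned on the open sites. The closed sites have mass at most $1/(1+\eta)$, so Lemma 8 applies with $C=1+1/\eta$.

Rounding the quotas adds only $O(\epsilon^2)$ to the sum that defines $F_z$. By (10) and (11), every $F_z$ is then eventually impossible. Since $\sum_zb_z\le Ku\epsilon$, the learner's accuracy is at most $\frac12+o(\epsilon)$, while $\pi^*(x_t)=\frac12+u\epsilon$. Some value of $\theta$ thus gives regret at least $(u-o(1))T\epsilon$.

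If $n=T$, draw the contexts i.i.d. from $\mu$ instead. The sum $2\sum_tb_z(x_t)^2$ has mean (11) and variance $O(\epsilon^2\ell)$. So $\mathrm P(F_z)\to0$ uniformly in $z$, and the same conclusion follows.

For uniform arrivals with $n=T$, fix $0<u<I_{\rm u}^{-\gamma}$ and $\zeta>0$. Take as sites a grid whose spacing is a small fixed multiple of $h$, so that $\pi^*\ge\frac12+(u-\zeta)\epsilon$ everywhere. Again $K$ is bounded. Now $2T\int b_z^2\,dx\le u^{1/\gamma}I_{\rm u}\ell$, so $\mathrm P(F_z)\to0$ for small $\eta$. Apply Lemma 8 and let $\zeta\to0$. ∎

*Corollary 1:* Under Assumption 1 and the limits of Section III-B:

(a) If $D=1$, or if $\alpha=1$ and $D\le3$, then $I_*=I_{\rm u}$ and
$$R_{\rm arb}\sim I_{\rm u}^{-\gamma}T\epsilon=TL^{\frac{D}{2\alpha+D}}\left(\frac{(D+\alpha)(D+2\alpha)\log n_c}{4\alpha^2V_D\,n}\right)^{\frac{\alpha}{2\alpha+D}}.$$

(b) If $n=T$, then $R_{\rm u}\sim I_{\rm u}^{-\gamma}T\epsilon$ for every $\alpha$ and $D$.

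(c) If $D\ge5$, or if $D=4$ and $\alpha=1$, then
$$\liminf\frac{R_{\rm arb}}{T\epsilon}>I_{\rm u}^{-\gamma}\ge\limsup\frac{R_{\rm u}}{T\epsilon}.$$
For $n=T$ this also holds with $R_{\rm iid}$ in place of $R_{\rm arb}$.

In particular, for $\alpha=1$ and $n=T$, we have $R_{\rm iid}\sim R_{\rm u}$ if and only if $D\le3$.

*Proof:* Combine Theorems 1 and 2 with Lemma 1. ∎

*Remark 1:* The description of uniform arrivals as the worst case in [1] concerns the order in $T$, and part (c) does not contradict it. Our harder distributions have structure at the scale $h$, which shrinks as the budget grows.

### B. Regret With a Label Price

Now remove the budget and charge a fixed price $c>0$ per label. Let $R^c$ be the minimax value of $R+c\,\mathrm E\sum_tQ_t$, the criterion of [1]. Put
$$\beta=\frac{\alpha}{3\alpha+D},\qquad\Psi=L^{1-3\beta}(c\ell/2)^\beta\,T^{1-\beta}.$$

*Theorem 3:* Let $n_c\to\infty$ and $T/\log n_c\to\infty$ under Assumption 1. Both for the class of i.i.d. arrivals and for arbitrary arrivals,
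$$I_{\rm p}^{-\beta}\le\liminf\frac{R^c}{\Psi}\le\limsup\frac{R^c}{\Psi}\le(\gamma+\chi\gamma^{-\gamma})\,I_*^{-\beta}.$$
The ratio of the two outer constants tends to one as $D/\alpha\to\infty$.

*Proof:* For any $I>0$, the number $n=I^{-\beta}\Psi/c$ and its associated $\epsilon$ satisfy $cn=I^{-\gamma}T\epsilon$. Also $n/\ell\to\infty$ and $n/T\to0$. For the upper bound, take $I=I_*$ and apply Theorem 1 with budget $\lfloor\gamma n\rfloor$.

For the lower bound, take $I=I_{\rm p}$ and use $n$ only to define $\epsilon$ and $h$. Let $u=I_{\rm p}^{-\gamma}$ and $h'=u^{1/\alpha}h$. Let $\mathcal Z$ be a largest $h'$-separated subset of $\mathcal X$. It has $M\sim1/(I_{\rm p}h'^D)$ points, and we may take $K=5^D$. Draw the contexts i.i.d. and uniformly from $\mathcal Z$.

At each site only its own cone is positive. So on $F_z$, the number of labels bought at $z$ exceeds $(1-\eta)\ell/(2u^2\epsilon^2)\sim(1-\eta)n/M$. Lemma 8 uses no budget. It shows that the regret including label costs is at least
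$$\frac1M\sum_z\Big[Tu\epsilon\big(1-\mathrm P(F_z)-o(1)\big)+(1-\eta-o(1))\,cn\,\mathrm P(F_z)\Big].$$
Since $Tu\epsilon=cn$, this is at least $(1-\eta-o(1))cn$. Let $\eta\to0$.

By Lemma 1(ii), the ratio of the constants is at most $(\gamma+\chi\gamma^{-\gamma})(e/(2\gamma))^{2\beta}$. This tends to one as $\gamma\to0$. ∎

*Remark 2:* The exponent of $T$ in [1, Theorem 1] is therefore optimal in this regime. That bound has a factor $\log T$ and a term linear in $n_c$. Both can be replaced by a single factor $(\log n_c)^\beta$, which is necessary. The right power of the price is $c^\beta$.

## VI. Numerical Values

Let $\alpha=1$. The middle column below is the limit of $R_{\rm arb}$ divided by $T(L^D\log n_c/n)^{1/(D+2)}$. The last column bounds the ratio of the constants in Theorem 3, using the integer, hexagonal and face-centered cubic packings.

| $D$ | Exact constant with a budget | Ratio with a price |
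|---|---|---|
| 1 | $(3/4)^{1/3}\approx0.909$ | $<1.97$ |
| 2 | $(3/\pi)^{1/4}\approx0.989$ | $<1.85$ |
| 3 | $(15/(4\pi))^{1/5}\approx1.036$ | $<1.73$ |

The $E_8$ and Leech lattices [19] give $I_{\rm p}\le2^{-4}$ for $D=8$ and $I_{\rm p}\le2^{-24}$ for $D=24$. By Theorem 2 and Lemma 1(ii), the worst-case constant exceeds $I_{\rm u}^{-\gamma}$ by more than $3\%$ and $19\%$ in these dimensions. For $D=4$ we claim only a strict inequality.

## VII. Discussion

### A. What the Sharp Bounds Require

CBCE is randomized and needs $L$ and $T$. The algorithms of [1] are deterministic and do not need $L$, and their bounds also hold for a fixed number of classifiers. We claim no exact constant for fixed $n_c$.

### B. Open Cases

For $n<T$, the lower bound of Theorem 2 uses arrivals that react to purchases. It does not settle the constant for i.i.d. arrivals with such a budget. The exact constant with priced labels is also open, as is the exact worst-case constant outside Corollary 1(a). For $\alpha<1$ and $D\in\{2,3,4\}$, we have not decided whether uniform arrivals are least favorable.

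## VIII. Conclusion

With many classifiers, the regret of contextual experts is governed by how little a family of cones centered at the contexts can overlap. For Lipschitz accuracies in dimension at most three, an even spread minimizes this overlap, which yields the exact minimax constant under a label budget and arbitrary arrivals. From dimension four on, clustered arrivals are strictly harder.

## Appendix A: Notation

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We write $y_+=\max(y,0)$ and $a\wedge b=\min(a,b)$. The symbol $|\cdot|$ denotes cardinality for finite sets and volume for cubes. The relative entropy of two Bernoulli laws is $\mathrm{kl}$, and $J_k$ is the Bessel function of the first kind. The relation $a\sim b$ means $a/b\to1$.

## References

[1] C. Tekin and M. van der Schaar, "Active learning in context-driven stream mining with an application to image mining," *IEEE Trans. Image Process.*, vol. 24, 2015.

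[2] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold, R. E. Schapire, and M. K. Warmuth, "How to use expert advice," *J. ACM*, vol. 44, 1997.

[3] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori, "Prediction with limited advice and multiarmed bandits with paid observations," in *Proc. ICML*, 2014.

[5] T. Cai and K. Kandasamy, "Active cost-aware labeling of streaming data," in *Proc. AISTATS*, 2023.

[6] D. Baudry, N. Boyer, and P. Rebeschini, "Linear contextual bandits with paid observations," arXiv:2510.07424.

[7] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, vol. 15, 2014.

[8] A. P. Korostelev, "An asymptotically minimax regression estimator in the uniform norm up to exact constant," *Theory Probab. Appl.*, vol. 38, 1993.

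[9] D. L. Donoho, "Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery," *Probab. Theory Related Fields*, vol. 99, 1994.

[10] K. Bertin, "Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes," *Bernoulli*, vol. 10, 2004.

[11] A. Appel and V. Kosoy, "Regret bounds for robust online decision making," arXiv:2504.06820.

[12] J. Wolfowitz, *Coding Theorems of Information Theory*, 3rd ed. Springer, 1978.

[13] R. Askey, "Radial characteristic functions," Math. Res. Center, Univ. Wisconsin–Madison, Tech. Rep. 1262, 1973.

[14] T. Gneiting, "Radial positive definite functions generated by Euclid's hat," *J. Multivariate Anal.*, vol. 69, 1999.

[15] H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," *J. Amer. Math. Soc.*, vol. 20, 2007.

[16] C. N. Likos, A. Lang, M. Watzlawek, and H. Löwen, "Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials," *Phys. Rev. E*, vol. 63, 2001.

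[17] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

[18] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Ann. of Math.*, vol. 39, 1938.

[19] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed. Springer, 1999.
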